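# How Many Scenarios Does Integrated Conditional Estimation-Optimization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated conditional estimation-optimization (ICEO) learns context-dependent weights on $K$ scenarios and passes them to a regularized convex optimization oracle. Qi, Grigas and Shen proved that it is consistent when these scenarios exhaust the support of the uncertain parameter, and left general distributions open. We determine how far finite support can be relaxed. With one decision variable, two scenarios always suffice. With $d\ge2$ decision variables there is a regret that no sample size, hypothesis class or regularizer removes. For smooth, strongly convex expected costs its worst-case order is exactly $K^{-2/(d-1)}$, whatever the dimension of the uncertainty. If the weights are instead the conditional probabilities of a discretized parameter, the exact order is $(\log K)^{-2/d}$, so integration saves exponentially many scenarios. For general Lipschitz costs, the natural guess $K^{-1/(d-1)}$ is false. We refute it by a power of $K$ with a self-affine family of convex functions, and we also improve the elementary upper bound $K^{-1/d}$ by a power of $K$.

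## 1. Introduction

Many methods for contextual stochastic optimization make decisions by reweighting a fixed list of scenarios. Given a feature vector, they compute a probability vector over the list and minimize the weighted cost. The ICEO framework of Qi et al. (2021) trains the map from features to weights on the cost of the resulting decisions. Its analysis assumes that the uncertain parameter takes only $K$ values, all of which are on the list. The authors close by proposing to go beyond this assumption.

The training problem itself makes sense for any distribution, because decisions are scored on the observed parameters. What changes is that the oracle may be unable to produce a good decision for any choice of weights. The size of this error is not apparent from the usual theory of discretization. Learned weights do not have to approximate the conditional distribution, or even the expected cost. They only have to steer the minimizer to the right place.

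We study this error as a function of $K$. The table gives the worst-case number of scenarios needed for regret $\epsilon$ with $d$ decision variables. Its last column refers to estimate-then-optimize (ETO) on the best possible discretization.

| Problem class | ICEO | Discretized ETO |
|---|---|---|
| Convex Lipschitz, $d=1$ | $2$ | $\exp\Theta(\epsilon^{-1/2})$ |
| Smooth and strongly convex, $d\ge2$ | $\Theta(\epsilon^{-(d-1)/2})$ | $\exp\Theta(\epsilon^{-d/2})$ |
| Convex Lipschitz, $d\ge2$ | $\Omega(\epsilon^{-(d-1+\gamma)})$ and $\tilde O(\epsilon^{-(d-1/d)})$ | $\exp\Theta(\epsilon^{-d/2})$ |

Here $\gamma>0$ is an absolute constant, and $\tilde O$ hides one logarithm. We make three contributions.

1. We find the exact order of the unavoidable regret of ICEO for smooth, strongly convex expected costs (Theorem 1). One instance, whose optimal policy is linear, gives the lower bound for all $K$. The scenarios, the regularizer and the hypothesis may all be chosen with knowledge of the true distribution.

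2. We find the exact order for discretized ETO (Theorem 2). The exponential gap persists with unlimited data and no misspecification.

3. For Lipschitz costs, we show that the exponent of $1/\epsilon$ lies strictly between $d-1$ and $d$ (Theorem 3), although it equals $d-1$ when minima are sharp (Proposition 2). We do not determine its exact value.

Section 2 describes the model, Section 3 states the results, and Section 4 concludes. Appendices A–C contain all proofs.

### 1.1. Relevant Literature

The first related stream uses weighted scenarios to prescribe decisions. Bertsimas and Kallus (2020) and Kallus and Mao (2023) put weights on the training sample, while Qi et al. (2021) put them on a finite support. Hu et al. (2022) and Elmachtoub et al. (2023) compare the estimation errors of integrated and two-step methods, and find advantages for the latter in well-specified models. Our comparison concerns approximation error under a common scenario budget.

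A second stream asks whether a small scenario model can represent optimal decisions. Homem-de-Mello et al. (2024) show that one context-dependent scenario suffices for a class of two-stage programs. Schutte et al. (2025) characterize when one scenario fails, and propose predicting several. You et al. (2026) attach low-dimensional scenario models to local charts, with generalization bounds that do not depend explicitly on the size of a reference support. In these approaches the scenario model varies with the context. We ask how large a single list must be to serve all contexts, and we know of no earlier minimax bounds for this question. Scenario reduction (Dupačová et al. 2003, Rujeerapaiboon et al. 2022, Bertsimas and Mundru 2023) instead approximates one given distribution.

Our techniques draw on convex geometry. The range of the oracle is a Pareto set, and each Pareto point is already efficient for $d+1$ of the objectives (Ward 1989). Applying this fact to a grid of decisions gives the exponents $d/2$ and $d$, both of which we improve. We also use the boundary nets of Dudley (1974) and Bronshtein and Ivanov (1975), and the entropy bound of Bronshtein (1976).

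Our Lipschitz lower bound borrows an idea from Logunov and Zakharov (2025). They use self-affine recursion to turn a small gain into a polynomial one, in a point-line problem related to Heilbronn's triangle problem. Our recursion must carry uniformly Lipschitz convex functions along with the points and directions, and it needs a different basic configuration.

## 2. Contextual Stochastic Optimization with a Scenario Budget

An *instance* consists of:

- a compact convex set $S$ with nonempty interior, contained in the Euclidean unit ball of $\mathbb R^d$;
- an arbitrary measurable parameter space $\Xi$;
- a cost $c:\mathbb R^d\times\Xi\to\mathbb R$ that is convex in $w$, 1-Lipschitz in $w$ on $S$, and bounded and measurable in $\xi$ for each $w$;
- a distribution of the feature $x$, and conditional distributions $Q_x$ of $\xi$ given $x$.

Write $F_Q(w)=\int c(w,\xi)\,dQ(\xi)$. The regret of a policy $\pi$ is
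$$
\operatorname{Reg}(\pi)=\mathbb E_x\Big[F_{Q_x}(\pi(x))-\min_{w\in S}F_{Q_x}(w)\Big].
$$

Let $\mathcal C_{\rm Lip}$ be the class of all instances in dimension $d$. Fix $0<\mu<\beta$. Let $\mathcal C_{\rm sm}\subset\mathcal C_{\rm Lip}$ consist of the instances in which every $F_{Q_x}$ is $\mu$-strongly convex on $S$ and has a $\beta$-Lipschitz gradient on $\mathbb R^d$. The individual costs need not be smooth or strongly convex.

### 2.1. The Two Approaches

**Regularized oracle.** Choose scenarios $Z=\{z_1,\dots,z_K\}\subset\Xi$, with repetitions allowed, a continuous strongly convex function $\phi$ on $S$, and $\rho>0$. For $p$ in the probability simplex $\Delta_K$, define
$$
w_{Z,\rho}(p)=\operatorname*{argmin}_{w\in S}\ \sum_{k=1}^Kp_k\,c(w,z_k)+\rho\phi(w).
$$
This map is continuous. Scenarios must be admissible parameter values. If artificial costs were allowed, $d+1$ linear ones would turn the oracle into a projection onto $S$, and the method would become direct policy optimization.

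**ICEO.** The method minimizes $\sum_i c(w_{Z,\rho}(f(x_i)),\xi_i)$ over a class of hypotheses $f$ with values in $\Delta_K$. Whatever the class and the sample, its regret is at least
$$
\mathcal E_K^{\rm ICEO}=\inf_{Z,\rho,\phi,f}\operatorname{Reg}(w_{Z,\rho}\circ f),
$$
where $f$ ranges over all measurable maps. Under the finite-support assumption of Qi et al. (2021), this quantity is zero.

**Discretized ETO.** A two-step method first labels observations by a measurable map $T:\Xi\to\Delta_K$. Binning, clustering and soft assignment are examples. With unlimited data and an unrestricted hypothesis class, minimizing cross-entropy or squared error returns $f_T(x)=\int T\,dQ_x$. We therefore define
$$
\mathcal E_K^{\rm ETO}=\inf_{Z,\rho,\phi,T}\operatorname{Reg}(w_{Z,\rho}\circ f_T).
$$
The labeling may depend on both the cost and the distribution.

For either method, $\mathcal E_K(\mathcal C)$ denotes the supremum over instances in $\mathcal C$.

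*Additional notation.* The norm $\|\cdot\|$ is Euclidean, $B(v,r)$ is a closed ball, and $\Pi_S$ is projection onto $S$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and, where relevant, on $\mu$ and $\beta$. We take $K\ge2$ throughout.

### 2.2. Motivating Examples

**Example 1 (Multi-item Newsvendor).** Suppose that demands are bounded, with conditional marginal densities that are bounded above everywhere and bounded below on the range of feasible orders. Each scenario cost is piecewise linear, but the expected costs are smooth and strongly convex. After rescaling, the problem lies in $\mathcal C_{\rm sm}$, with or without a capacity constraint.

**Example 2 (Tracking with an Asymmetric Loss).** Let $S$ be the unit ball and $\Xi$ the unit sphere. Let $x$ be uniform on the sphere, and let $\xi=x$. For $0<\eta\le1/6$, set
$$
c(w,\xi)=\tfrac12\|w-\xi\|^2+\eta\,\langle\xi,w-\xi\rangle\,\|w-\xi\|. \tag{1}
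$$
The optimal policy is $\pi(x)=x$. For small $\eta$, a rescaling of this instance lies in $\mathcal C_{\rm sm}$.

## 3. Performance Guarantees and Their Limits

### 3.1. Smooth and Strongly Convex Expected Costs

For a scalar decision, the finite-support assumption can be dropped at no cost.

**Proposition 1 (One Decision Variable).** *If $d=1$, then $\mathcal E_2^{\rm ICEO}=0$ for every instance.*

This fails in every higher dimension.

**Theorem 1 (Unavoidable Regret of ICEO).** *For $d\ge2$,*
$$
\mathcal E_K^{\rm ICEO}(\mathcal C_{\rm sm})\asymp K^{-2/(d-1)}.
$$
*In Example 2, for all $d\ge2$ and all $K$,*
$$
\mathcal E_K^{\rm ICEO}\ge\frac{\eta^2}{324}\,K^{-2/(d-1)}. \tag{2}
$$

The proof is in Appendix A. For the upper bound, we observe that from any decision the oracle cannot reach, there is a ray along which all scenario costs increase. We block these rays with scenarios associated with the outermost optimal decisions in narrow tubes. The resulting count has the order of a surface area.

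For the lower bound, the asymmetry in (1) pulls the decision inward in proportion to its distance from the nearest scenario. A convex regularizer cannot offset this pull at two antipodal points at once.

**Remark 1.** The constant in (2) does not depend on $d$, so a sufficiently small fixed regret requires exponentially many scenarios in $d$. The asymmetry is essential to the exponent. For $\eta=0$, approximating the ball by an inscribed polytope gives regret $O(K^{-4/(d-1)})$.

**Remark 2.** The proof of (2) also covers $\rho=0$. With $K=n$, it therefore applies to every method that minimizes a nonnegatively weighted average of the costs of $n$ training observations. It also qualifies the expectation of Qi et al. (2021) that ICEO has less bias than policy optimization. In Example 2, linear policies have no bias, whereas ICEO is biased for every hypothesis class.

### 3.2. Comparison with Estimate-Then-Optimize

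**Theorem 2 (Unavoidable Regret of Discretized ETO).** *For $d\ge1$,*
$$
\mathcal E_K^{\rm ETO}(\mathcal C_{\rm sm})\asymp\mathcal E_K^{\rm ETO}(\mathcal C_{\rm Lip})\asymp(\log K)^{-2/d}.
$$
*The lower bound is attained on instances for which $\mathcal E_{d+1}^{\rm ICEO}=0$.*

The proof is in Appendix B. The weights $f_T(x)$ are linear in $Q_x$. The label of an observation must therefore describe its cost near every decision that some context makes relevant. ICEO has no such linearity constraint.

The hard instances have high-dimensional uncertainty. The theorem concerns methods that share a scenario budget, and it does not apply to ETO with a continuous distributional model.

### 3.3. General Lipschitz Costs

In Theorem 1, $K$ scenarios locate decisions to within $K^{-1/(d-1)}$. One might expect the same resolution for Lipschitz costs, and hence regret of that order. This is correct for sharp minima.

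Let $\mathcal C_{\rm sharp}$ consist of the instances in which each $F_{Q_x}$ has a minimizer $w_x^*$ with $F_{Q_x}(w)-F_{Q_x}(w_x^*)\ge\mu\|w-w_x^*\|$ on $S$.

**Proposition 2 (Sharp Minima).** *For $d\ge2$ and every sufficiently small $\mu>0$, depending on $d$,*
$$
\mathcal E_K^{\rm ICEO}(\mathcal C_{\rm sharp})\asymp K^{-1/(d-1)}.
$$

Without a growth condition, neither $d-1$ nor $d$ is the right exponent.

**Theorem 3 (An Intermediate Exponent).** *Let $\gamma=1/3000$. For $d\ge2$,*
$$
K^{-1/(d-1+\gamma)}\ \lesssim\ \mathcal E_K^{\rm ICEO}(\mathcal C_{\rm Lip})\ \lesssim\ \Big(\frac{\log K}{K}\Big)^{1/(d-1/d)}.
$$

Both results are proved in Appendix C. The lower bound uses costs whose near-optimal sets are thin needles. On each needle, all the other costs have a common descent direction, so no mixture of them has its minimizer there. Parallel needles give the exponent $d-1$. By tilting them in four rows we fit in slightly more, and the gain can be repeated at every scale. We have not optimized $\gamma$.

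## 4. Conclusion

Without finite support, ICEO pays an approximation error governed by the number of decision variables. The error vanishes for scalar decisions and is polynomial in $1/K$ otherwise, while discretized ETO converges only logarithmically. The exact exponent for Lipschitz costs remains open. Our upper bounds establish that good scenarios and weights exist, and learning both efficiently from data is a separate problem.

## References

Bertsimas D, Kallus N (2020) From predictive to prescriptive analytics. *Management Science* 66.

Bertsimas D, Mundru N (2023) Optimization-based scenario reduction for data-driven two-stage stochastic optimization. *Operations Research* 71.

Bronshtein EM (1976) $\epsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal* 17.

Bronshtein EM, Ivanov LD (1975) The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* 16.

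Dudley RM (1974) Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10.

Dupačová J, Gröwe-Kuska N, Römisch W (2003) Scenario reduction in stochastic programming. *Mathematical Programming* 95.

Elmachtoub AN, Lam H, Zhang H, Zhao Y (2023) Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: A stochastic dominance perspective. arXiv:2304.06833.

Homem-de-Mello T, Valencia J, Lagos F, Lagos G (2024) Forecasting outside the box: Application-driven optimal pointwise forecasts for stochastic optimization. arXiv:2411.03520.

Hu Y, Kallus N, Mao X (2022) Fast rates for contextual linear optimization. *Management Science* 68.

Kallus N, Mao X (2023) Stochastic optimization forests. *Management Science* 69.

Logunov A, Zakharov D (2025) A fractal-like configuration of point-line pairs for the minimal distance problem. arXiv:2511.10509.

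Qi M, Grigas P, Shen ZJM (2021) Integrated conditional estimation-optimization. arXiv:2110.12351.

Richter H (1957) Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM* 3.

Rujeerapaiboon N, Schindler K, Kuhn D, Wiesemann W (2022) Scenario reduction revisited: Fundamental limits and guarantees. *Mathematical Programming* 191.

Schutte N, Veviurko G, Postek K, Yorke-Smith N (2025) Sufficient decision proxies for decision-focused learning. arXiv:2505.03953.

Ward J (1989) Structure of efficient sets for convex objectives. *Mathematics of Operations Research* 14.

You ZR, Mo B, Zhou Y, Zhao J, Shen ZJM (2026) KKT Atlas: Learning low-dimensional local scenario models for contextual stochastic optimization. arXiv:2611.32071.

## Appendix A. Lemmas and Proofs for Section 3.1

### A.1. The Range of the Oracle

All upper bounds use $\phi(w)=\frac12\|w\|^2$ and $\rho\le1$. Put
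$$
G_\xi=c(\cdot,\xi)+\rho\phi,\qquad G_Q=F_Q+\rho\phi,\qquad w_Q=\operatorname*{argmin}_S G_Q,\qquad P(Z)=w_{Z,\rho}(\Delta_K).
$$
These functions are 2-Lipschitz on $S$. Adding scenarios can only enlarge $P(Z)$.

We call the distributions $Q_x$ *targets*. A set $Z$ *serves $Q$ with accuracy $\epsilon$* if some $w\in P(Z)$ satisfies $G_Q(w)\le G_Q(w_Q)+\epsilon$. If $Z$ serves all targets with accuracy $\epsilon$, then
$$
\mathcal E_{|Z|}^{\rm ICEO}\le\epsilon+\rho/2. \tag{3}
$$
Indeed, $0\le\phi\le1/2$ on $S$. To obtain a measurable hypothesis, fix $\epsilon'>\epsilon$ and let $f(x)$ be the first point in a countable dense subset of the simplex that achieves accuracy $\epsilon'$. Since regret never exceeds 2, it suffices to prove our upper bounds for large $K$.

**Lemma 1 (Ascent Rays).** *If $w\in S\setminus P(Z)$, there is a unit vector $u$ such that $G_z(w+tu)\ge G_z(w)$ for all $t\ge0$ and $z\in Z$. The same holds for any convex extensions of the functions $G_z|_S$ to $\mathbb R^d$.*

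*Proof.* For each $p$, the quantity $\min_{v\in S}\sum_zp_z[G_z(v)-G_z(w)]$ is negative. By continuity, so is its maximum over $p$. The minimax theorem gives $v\in S$ with $G_z(v)<G_z(w)$ for all $z\in Z$. Take $u=(w-v)/\|w-v\|$ and use convexity along this line. ∎

**Lemma 2 (Anchors).** *For $v\in S$ and $\tau>0$, there are a set $Z_v$ of at most $d+1$ scenarios and a point $w\in P(Z_v)$ such that $G_\xi(w)\le G_\xi(v)+\tau$ for all $\xi\in\Xi$.*

*Proof.* By Arzelà–Ascoli, the functions $G_\xi-G_\xi(v)$ have a finite $\tau$-net in $C(S)$, indexed by some $\Xi_0\subset\Xi$. Let $(w,p)$ be a saddle point of $\sum_{z\in\Xi_0}p_z[G_z(w)-G_z(v)]$. Its value is at most zero. Hence $G_z(w)\le G_z(v)$ for $z\in\Xi_0$, and the required inequality follows.

Optimality of $w$ gives subgradients $g_z\in\partial G_z(w)$ such that $-\sum_zp_zg_z$ is normal to $S$ at $w$. By Carathéodory's theorem, $\sum_zp_zg_z$ is a convex combination of at most $d+1$ of them. The corresponding scenarios form $Z_v$. ∎

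To *anchor* a point $v$ means to add $Z_v$ to $Z$. We always choose $\tau$ no larger than the accuracy being sought.

**Proof of Proposition 1.** Let $m_\xi$ minimize $G_\xi$ on the interval $S$. On $S$, all $G_\xi$ decrease to the left of $\inf_\xi m_\xi$ and increase to the right of $\sup_\xi m_\xi$. Every $w_Q$ therefore lies between these two numbers. Choose two scenarios whose minimizers are within $\epsilon$ of them. The set $P(Z)$ is connected, so it comes within $\epsilon$ of every $w_Q$. Apply (3) and let $\epsilon,\rho\to0$. ∎

### A.2. Proof of the Upper Bound in Theorem 1

We use the following theorem of Richter (1957). Given a probability measure on a measurable space and $n$ integrable functions, there is a probability measure on at most $n+1$ points that gives the same $n$ integrals.

Let $h\le1$ be a power of two, let $\rho=h^2$, and put $\beta'=\beta+1$. We construct $O(h^{-(d-1)})$ scenarios that serve every target with accuracy $O(h^2)$. By (3), this proves the bound.

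*Step 1: targets with $\nabla G_Q(w_Q)\ne0$.* Take an $h$-net of the sphere of radius 2, with $O(h^{-(d-1)})$ points, and anchor their projections onto $S$.

For such a target, $n=-\nabla G_Q(w_Q)/\|\nabla G_Q(w_Q)\|$ is normal to $S$ at $w_Q$. Choose $s\ge1$ so that $y=w_Q+sn$ has norm 2. Let $y'$ be a net point within $h$ of $y$, and put $v=\Pi_Sy'$. Since $w_Q=\Pi_Sy$, we have $\|v-w_Q\|\le h$. Since $\langle y'-v,w_Q-v\rangle\le0$,
$$
s\langle n,w_Q-v\rangle\le\langle(y-w_Q)-(y'-v),\,w_Q-v\rangle\le h^2.
$$
Smoothness now gives $G_Q(v)-G_Q(w_Q)\le(2+\beta'/2)h^2$.

*Step 2: construction for the remaining targets.* These targets satisfy
$$
\begin{aligned}
G_Q(v)-G_Q(w_Q)&\le\tfrac{\beta'}2\|v-w_Q\|^2&&(v\in\mathbb R^d),\\
G_Q(v)-G_Q(w_Q)&\ge\tfrac{\mu}2\|v-w_Q\|^2&&(v\in S).
\end{aligned}\tag{4}
$$
Let $M$ be a finite $h$-dense subset of their minimizers. For each $g\in M$, fix such a target $Q(g)$ with minimizer $g$. Set $\theta=\sqrt{\mu/(100d\beta')}$, and let $U$ be a $\theta$-net of the unit sphere with $|U|=O(1)$.

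For each $u\in U$ and each scale $r\in\{h,2h,\dots,2\}$, partition $u^\perp$ into cubes of diameter $\theta r$, nested across scales. A *tube* is such a cube plus $\mathbb Ru$. For each tube $V$ that meets $M$, choose a *leader* $g$ maximizing $\langle u,\cdot\rangle$ over $M\cap V$. Anchor all leaders.

If $S\cap V$ contains a point $m$ with $\langle u,g-m\rangle=r/4$, fix one. By Richter's theorem, some mixture $\hat G$ of at most $2d+2$ functions $G_z$ agrees with $G_{Q(g)}$ at $m$ and at the $2d$ points $g\pm2\sqrt d\,\theta re_i$. Add these scenarios to $Z$. The convex hull of the $2d$ points contains $B(g,2\theta r)$, so (4) gives
$$
\max_{B(g,2\theta r)}\hat G\ \le\ G_{Q(g)}(g)+\frac{\mu r^2}{50}\ <\ G_{Q(g)}(g)+\frac{\mu r^2}{32}\ \le\ \hat G(m). \tag{5}
$$
As $d\ge2$, the number of scenarios added is $\sum_rO(r^{-(d-1)})=O(h^{-(d-1)})$.

*Step 3: every $w\in M\setminus P(Z)$ is within $2h$ of a leader.* Let $u'$ be the direction from Lemma 1, and choose $u\in U$ within $\theta$ of it. Let $g_r$ be the leader of the tube of direction $u$ and scale $r$ that contains $w$. The quantity $t(r)=\langle u,g_r-w\rangle$ lies in $[0,2]$ and is nondecreasing in $r$. If $t(h)\le h$, then $\|g_h-w\|\le2h$, as required.

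Otherwise, let $r>h$ be the smallest scale with $t(r)\le r$. Then $t:=t(r)\ge t(r/2)>r/2$. Write $g=g_r$. The segment $[w,g]$ lies in $S$ and in the tube, so the point $m$ exists for this tube. We have
$$
w=g-tu+b,\qquad m=g-\tfrac r4u+b',\qquad \|b\|,\ \|b'\|,\ \|b-b'\|\le\theta r.
$$
Let $s=(r/4)/(t-r/4)\in(0,1)$. The point
$$
m+s(m-w)=g+b'+s(b'-b)
$$
lies in $B(g,2\theta r)$. By (5) and convexity along this line, $\hat G(w)\ge\hat G(m)$.

The point $w+tu'=g+b+t(u'-u)$ also lies in $B(g,2\theta r)$. Hence $\hat G(w+tu')<\hat G(w)$, which contradicts Lemma 1.

Thus each remaining $w_Q$ is within $3h$ of a point that is anchored or lies in $P(Z)$. By (4), its target is served with accuracy $O(h^2)$. ∎

### A.3. Proof of the Lower Bound in Theorem 1

*Rescaling.* Choose $\eta\in(0,1/6]$ with $(1+3\eta)/(1-3\eta)\le\beta/\mu$. Suppose that costs are 3-Lipschitz on the unit ball, $(1-3\eta)$-strongly convex, and $(1+3\eta)$-smooth. Put $\lambda=\mu/(1-3\eta)$ and $r_0=\min\{1,1/(3\lambda)\}$. The costs $\lambda r_0^2c(w/r_0,\xi)$ on $B(0,r_0)$ define an instance in $\mathcal C_{\rm sm}$, with all regrets multiplied by $\lambda r_0^2$. We may therefore work with unscaled costs of this type, here and in Appendix B.

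*The instance.* For a unit vector $\xi$, the function $y\mapsto\langle\xi,y\rangle\|y\|$ is continuously differentiable. Away from zero, with $\hat y=y/\|y\|$, its Hessian is
$$
\xi\hat y^\top+\hat y\xi^\top+\langle\xi,\hat y\rangle(I-\hat y\hat y^\top),
$$
which has norm at most 3. So the costs (1) are of the required type. In particular, their gradients are $\frac32$-Lipschitz and have norm at most 3 on $S$, and $c(w,\xi)\ge\frac14\|w-\xi\|^2$.

For unit vectors $x,z$ at distance $r$, we have $\langle x,x-z\rangle=-\langle z,x-z\rangle=r^2/2$. Therefore
$$
\langle x,\nabla_wc(x,z)\rangle=\eta r+r^2\big(\tfrac12-\tfrac34\eta r\big)\ge\eta r. \tag{6}
$$

*Antipodal contexts.* Fix $Z,\rho,\phi,f$, with policy $\pi$. Put $D(x)=\operatorname{dist}(x,Z)$ and $e(x)=\|\pi(x)-x\|$. Let $H$ and $H'$ be the unregularized mixtures used at $x$ and $-x$, and write $w=\pi(x)$ and $w'=\pi(-x)$. Optimality of $w$ gives
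$$
\langle\nabla H(w),w-w'\rangle\le\rho\phi(w')-\rho\phi(w).
$$
Adding the symmetric inequality cancels the regularizer:
$$
\langle\nabla H(w),w-w'\rangle+\langle\nabla H'(w'),w'-w\rangle\le0. \tag{7}
$$
Since $\|w-w'-2x\|\le e(x)+e(-x)$, inequality (6) bounds the first term of (7) below by
$$
2\big(\eta D(x)-\tfrac32e(x)\big)-3\big(e(x)+e(-x)\big).
$$
The second term is bounded symmetrically, so
$$
9\big(e(x)+e(-x)\big)\ge2\eta\big(D(x)+D(-x)\big).
$$

A spherical cap of chordal radius $r\le1$ has normalized measure at most $r^{d-1}/2$. Hence $D(x)\ge K^{-1/(d-1)}$ with probability at least $1/2$, and $\mathbb Ee(x)\ge\frac\eta9K^{-1/(d-1)}$. Finally, $\operatorname{Reg}(\pi)\ge\frac14(\mathbb Ee(x))^2$, which is (2). ∎

## Appendix B. Proof of Theorem 2

### B.1. Upper Bound

Bronshtein (1976) shows that the convex 1-Lipschitz functions on $[-1,1]^d$ that vanish at the origin have a uniform $\epsilon$-cover of size $\exp O(\epsilon^{-d/2})$.

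Extend each $c(\cdot,\xi)|_S$ by $v\mapsto\min_{w\in S}\{c(w,\xi)+\|v-w\|\}$, and subtract its value at the origin. Choose $Z\subset\Xi$ to index an $\epsilon$-net of these functions, of size $\exp O(\epsilon^{-d/2})$. Let $T$ select the first nearest member of the net.

Up to an additive constant, $\sum_kf_{T,k}(x)c(\cdot,z_k)$ is then within $\epsilon$ of $F_{Q_x}$ on $S$. The regret is at most $2\epsilon+\rho/2$. Take $\rho=\epsilon\asymp(\log K)^{-2/d}$. ∎

### B.2. Lower Bound

*The instance.* Take $\eta$ as in Appendix A.3. Fix a smooth function $\psi$ supported in $B(0,2)$, with $\psi(y)=\kappa y_1$ on $B(0,1)$. Scale it so that $0<\kappa\le1/2$, $\|\nabla\psi\|\le1$ and $\|\nabla^2\psi\|\le3\eta$.

For $h\le1/(4d)$, choose $4h$-separated points $g_1,\dots,g_N\in B(0,1/(2d))$ with $N\gtrsim h^{-d}$. Let $S=B(0,1)$ and $\Xi=B(0,1)\times[-1,1]^N$, and define
$$
c\big(w,(a,y)\big)=\tfrac12\|w\|^2-\langle a,w\rangle-h^2\sum_{j=1}^Ny_j\,\psi\Big(\frac{w-g_j}{h}\Big).
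$$
The supports of the bumps have disjoint interiors, so the rescaling in Appendix A.3 applies.

The context $x=(j,\sigma)$ is uniform on $\{1,\dots,N\}\times\{-1,1\}^N$. Given $x$, the parameter is $(2g_j,0)$ or $(0,\sigma)$, each with probability $1/2$. Since $c$ is affine in the parameter, $F_{Q_x}=c(\cdot,(g_j,\sigma/2))$. Its minimizer is
$$
w_x^*=g_j+\tfrac12\kappa h\sigma_je_1.
$$

All these minimizers lie in $B(0,1/d)$, and hence in a regular simplex with unit vertices $a_0,\dots,a_d$. With scenarios $(a_k,0)$ and $\phi=\frac12\|\cdot\|^2$, the oracle returns $\sum_kp_ka_k/(1+\rho)$. Letting $\rho\to0$ shows that $\mathcal E_{d+1}^{\rm ICEO}=0$.

*The ETO decision.* Fix $Z,T,\rho,\phi$, and let $w_x$ be the resulting decision. Put $\bar T(\xi)=\sum_kT_k(\xi)z_k\in\operatorname{conv}Z$, and write $\bar T(2g_j,0)=(a^j,y^j)$. Define
$$
v_j(a,y)=\tfrac12(a^j+a)+\tfrac12\kappa h(y^j_j+y_j)e_1.
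$$
On $B(g_j,h)$, the unregularized mixture used at $x$ equals $\frac12\|w-v_j(\bar T(0,\sigma))\|^2$ plus a constant. Let
$$
\operatorname{prox}(v)=\operatorname*{argmin}_{w\in S}\ \tfrac12\|w-v\|^2+\rho\phi(w).
$$
Local minima of convex functions are global. So if $\|w_x-g_j\|<h$, then $w_x=\operatorname{prox}(v_j(\bar T(0,\sigma)))$.

Let $\chi_j(a,y)$ be the number $\frac2{\kappa h}\langle e_1,\operatorname{prox}(v_j(a,y))-g_j\rangle$, clipped to $[-1,1]$. We claim that
$$
1-\sigma_j\chi_j(\bar T(0,\sigma))\le\frac2{\kappa h}\|w_x-w_x^*\|. \tag{8}
$$
If $\|w_x-g_j\|<h$, this follows from the formulas for $w_x$ and $w_x^*$. Otherwise the right side is at least 2.

*Counting.* The proximal map is nonexpansive, so
$$
|\chi_j(a,y)-\chi_j(a',y')|\le\frac{\|a-a'\|}{\kappa h}+|y_j-y_j'|.
$$
Let $(a,y)\in\operatorname{conv}Z$. We use Maurey's sampling argument. The average $y'$ of 64 independent draws from a mixture representing $y$ has $\mathbb E\|y-y'\|^2\le N/64$. Thus one of at most $K^{64}$ averages satisfies $\|y-y'\|_1\le N/8$. We also round $a$ to a $(\kappa h/8)$-net of the unit ball, of size at most $(24/(\kappa h))^d$.

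Every vector $(\chi_j(a,y))_j$ is therefore within $\ell_1$-distance $N/4$ of a fixed set of at most $K^{64}(24/(\kappa h))^d$ points of $[-1,1]^N$. The maximal inequality for finitely many Rademacher sums gives
$$
\mathbb E_\sigma\frac1N\sum_j\sigma_j\chi_j(\bar T(0,\sigma))\le\frac14+\sqrt{\frac{128\log K+2d\log(24/(\kappa h))}{N}}.
$$
The right side is at most $1/2$ when $h$ is a small enough constant times $(\log K)^{-1/d}$. Then (8) yields $\mathbb E\|w_x-w_x^*\|\ge\kappa h/4$. By strong convexity, the regret is at least $\kappa^2h^2/64\gtrsim(\log K)^{-2/d}$. ∎

## Appendix C. Lemmas and Proofs for Section 3.3

### C.1. Proof of the Upper Bound in Theorem 3

Let $\rho=\epsilon\le1/2$. Extend and normalize the costs by
$$
A_\xi(v)=\tfrac15\Big(\min_{w\in S}\{G_\xi(w)+2\|v-w\|\}+3\operatorname{dist}(v,S)\Big),\qquad A_Q=\int A_\xi\,dQ.
$$
Each $A_\xi$ is convex and 1-Lipschitz on $\mathbb R^d$, equals $G_\xi/5$ on $S$, and satisfies
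$$
A_\xi(v)\ge A_\xi(\Pi_Sv)+\tfrac15\operatorname{dist}(v,S). \tag{9}
$$
Thus $w_Q$ minimizes $A_Q$ globally, and we can anchor any point of $\mathbb R^d$ by anchoring its projection.

By Arzelà–Ascoli, we may restrict attention to finitely many targets at a cost of $2\epsilon$ in accuracy. It then suffices to show that for each target, either $w_Q\in P(Z)$ or some anchored point is $O(\epsilon)$-optimal for $A_Q$.

Fix $\bar\ell\in[\epsilon,1]$, put $\theta=\epsilon/(2\bar\ell)$, and let $U$ be a $\theta$-net of the unit sphere of size $O(\theta^{-(d-1)})$. Define the chord length
$$
\ell_Q(u)=\sup\{t\ge0:A_Q(w_Q-tu)\le A_Q(w_Q)+\epsilon\}\ge\epsilon.
$$

*Long chords.* Consider the segments $[v-\bar\ell u,v]$, where $u\in U$ and $v$ lies in an $\epsilon$-net of the unit ball. Their number is polynomial in $1/\epsilon$. The $\epsilon$-neighborhood of each has volume $\gtrsim\bar\ell\epsilon^{d-1}$ and lies in $B(0,3)$. Random sampling and a union bound give a set of
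$$
O\big(\bar\ell^{-1}\epsilon^{-(d-1)}\log(1/\epsilon)\big) \tag{10}
$$
points that meets all these neighborhoods. Anchor these points.

*Short chords.* For each $u\in U$, partition space into tubes of direction $u$ whose cross-sections are cubes of diameter $\epsilon$. For each tube and each $\ell=2^{-i}\bar\ell\ge\epsilon$, $i\ge0$, consider the targets with $w_Q$ in the tube and $\ell_Q(u)\in(\ell/2,\ell]$. If there are any, choose one whose minimizer $g$ maximizes $\langle u,\cdot\rangle$.

This target satisfies $A_Q(g-\ell u)-A_Q(g)\ge\epsilon$. Hence some $z\in\Xi$ satisfies
$$
A_z(g-\ell u)-A_z(g)\ge\epsilon. \tag{11}
$$
Add $z$ to $Z$, and anchor the points $g-k\ell u/2$ for $k=0,\dots,8$. In total, this uses
$$
O\big((\theta\epsilon)^{-(d-1)}\log(2\bar\ell/\epsilon)\big) \tag{12}
$$
scenarios.

*Verification.* Suppose that $w=w_Q\notin P(Z)$. Take $u'$ from Lemma 1, and $u\in U$ within $\theta$ of it. If $\ell_Q(u)>\bar\ell$, an anchored point lies within $2\epsilon$ of $[w-\bar\ell u,w]$, and it is $3\epsilon$-optimal.

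Otherwise, let $\ell,g,z$ belong to the group that contains $Q$. Write $w=g-tu+b$, with $t\ge0$ and $\|b\|\le\epsilon$. If $t\ge\ell$, then (11), convexity and Lemma 1 give
$$
\frac{\epsilon t}{\ell}-\epsilon\ \le\ A_z(w)-A_z(g)\ \le\ A_z(w+tu')-A_z(g)\ \le\ \epsilon+\theta t\ \le\ \epsilon+\frac{\epsilon t}{2\ell}.
$$
So in all cases $t\le4\ell$. Some anchored point $g-k\ell u/2$ is then within $\epsilon$ of $[w-\ell u/2,w]$. Since $\ell_Q(u)>\ell/2$, it is $2\epsilon$-optimal.

With $\bar\ell=\epsilon^{1-1/d}$, both (10) and (12) are $O(\epsilon^{-(d-1/d)}\log(1/\epsilon))$. Apply (3) and solve for $\epsilon$. ∎

### C.2. From Exposed Families to Lower Bounds

A convex function $A$ *rises along $u$ at $w$* if $\langle v,u\rangle>0$ for every $v\in\partial A(w)$. Equivalently, $A(w-tu)<A(w)$ for all small $t>0$. A maximum of finitely many convex functions rises whenever all its active pieces do.

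Call a finite family of convex functions $A_i$ on $\mathbb R^d$ *$\epsilon$-exposed* if:

- each $A_i$ is 2-Lipschitz and has minimum value zero;
- each set $C_i=\{A_i\le\epsilon\}$ lies in $[-32,32]^d$;
- for each $i$ there is $u_i\in[-1,1]^{d-1}\times\{1\}$ such that every $A_j$, $j\ne i$, rises along $u_i$ at every point of $C_i$.

**Lemma 3.** *If $d\ge2$ and there is an $\epsilon$-exposed family with $N\ge2K$ members, then $\mathcal E_K^{\rm ICEO}(\mathcal C_{\rm Lip})\gtrsim\epsilon$.*

*Proof.* We arrange $2d$ copies of the family facing outward, so that no regularizer can help all of them.

Let $S=B(0,1)$, $Y=\{\pm e_k/2:1\le k\le d\}$ and $\tau=1/(20\sqrt d)$. For each $y\in Y$, choose an affine bijection $L_y$ with two properties:

- it maps $[-32,32]^d$ into the interior of $B(y,\tau)$;
- its linear part maps each $u_i$ to a positive multiple of a vector $u_{y,i}\in B(y,\tau)$.

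To obtain it, compress the first $d-1$ coordinates, rotate $e_d$ to the direction of $y$, shrink, and translate. The maps depend only on $d$. Choose $\kappa>0$, also depending only on $d$, so that each $\kappa A_i\circ L_y^{-1}$ is $\frac12$-Lipschitz. Define
$$
c(w,(y,i))=\max\big\{\kappa A_i(L_y^{-1}w),\ \|w-y\|-\tau\big\}.
$$
These costs are convex and 1-Lipschitz, with minimum value zero. Let $x=\xi$ be uniform on the $2dN$ indices.

Suppose that $c(w,(y,i))\le\kappa\epsilon$, so that $w\in L_yC_i$. We check that every other cost rises along $u_{y,i}$ at $w$.

- For an index $(y,j)$, only the first piece is active, and exposedness applies.
- For an index $(y',j)$ with $y'\ne y$, the first piece is at most $\frac12(\|w-y'\|+\tau)$. Since $\|w-y'\|>3\tau$, only the second piece is active. It rises because $\langle w-y',u_{y,i}\rangle\ge\frac14-2\tau>0$.

Fix $Z,\rho,\phi,f$. Call an index *successful* if it is not in $Z$ and its decision costs at most $\kappa\epsilon$. Suppose that each $y\in Y$ has a successful index $(y,i_y)$, with decision $w_y\in B(y,\tau)$. The support function of $\operatorname{conv}\{w_y\}$ is at least $1/(2\sqrt d)-\tau$ on unit vectors. This convex hull therefore contains $B(0,2\tau)$.

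Choose $y$ to maximize $\phi(w_y)$. The point $w_y-u_{y,i_y}$ lies in $B(0,2\tau)$, and hence in the hull. A small step from $w_y$ toward this point stays in $S$, does not increase $\phi$, and strictly decreases every cost indexed by $Z$. This contradicts the optimality of $w_y$.

Some copy therefore has no successful index. At least $N-K\ge N/2$ of its indices incur regret above $\kappa\epsilon$. The total regret is at least $\kappa\epsilon/(4d)$. ∎

### C.3. A Self-Affine Family in the Plane

Write points of the plane as $(s,t)$, and let $\mathcal B=[-32,32]\times[0,4]$. An *$\epsilon$-system* is a finite family of triples $(A_i,g_i,a_i)$. Here $A_i\ge0$ is convex on $\mathbb R^2$ and vanishes at $g_i=(s_i,t_i)$, and $a_i\in(-1,1)$. We require:

- **(P1)** All subgradients of $A_i$ lie in $[-1,1]^2$, and $A_i(s,t)\ge|s-s_i|+t-t_i$.
- **(P2)** The set $C_i=\{A_i\le\epsilon\}$ lies in $\mathcal B$.
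- **(P3)** For $j\ne i$, the function $A_j$ rises along $(a_i,1)$ at every point of $C_i$.
- **(P4)** At every point with $|s|\ge32$ and $0\le t\le4$, each $A_i$ rises along $(a,1)$ for all $a\in(-1,1)$.

Condition (P4) allows copies of a system to be placed side by side. The single function $\max\{|s|+t-1,\,1-t\}$, with $g=(0,1)$ and $a=0$, forms a 1-system.

**Lemma 4 (Recursion).** *Let $\nu=10^{-9}$. If there is an $\epsilon$-system with $N$ members, then there is a $\nu\epsilon$-system with at least $1.008\,N/\nu$ members.*

*Proof.* Put $\delta=10^{-3}$. We use four rows, indexed by their slopes $b$.

| Slope $b$ | Height $t_b$ | Interval $I_b$ | Factor $\lambda_b$ |
|---|---|---|---|
| $3/4$ | $0$ | $[1.1,\,31.9]$ | $0.999$ |
| $1/2$ | $3$ | $[-1,1]$ | $3/4$ |
| $-1/2$ | $3$ | $[-1,1]$ | $3/4$ |
| $-3/4$ | $0$ | $[-31.9,\,-1.1]$ | $0.999$ |

Both upper rows point back at the same gap between the lower rows. Using this gap twice produces the gain.

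Let $\omega_b=\nu/\lambda_b$ and $q_b(s,t)=s-bt$. Row $b$ is the set
$$
\{(s,t):\ q_b(s,t)\in I_b,\ \ 0\le t-t_b\le4\omega_b/\delta\}.
$$
Each row has thickness below $10^{-5}$ and lies in $\mathcal B$.

Place $\lfloor|I_b|/(64\omega_b)\rfloor$ intervals of length $64\omega_b$ in $I_b$, with disjoint interiors. For an interval with midpoint $m$, the map
$$
\Lambda(s,t)=\omega_b^{-1}\big(s-bt-m,\ \delta(t-t_b)\big)
$$
takes a parallelogram in the row, which we call a *cell*, onto $\mathcal B$. The number of cells is at least
$$
\frac{2(0.999\cdot30.8+0.75\cdot2)}{64\nu}-4>\frac{1.008}{\nu}.
$$

For each cell and each old index $j$, define a new triple by
$$
g'=(s',t')=\Lambda^{-1}g_j,\qquad a'=b+\delta a_j,\qquad A'=\max\{A^{\rm in},A^{\rm out}\},
$$
where
$$
A^{\rm in}=\nu A_j\circ\Lambda,\qquad A^{\rm out}(s,t)=|s-s'|+t-t'.
$$
Then $A'\ge0$, $A'(g')=0$ and $|a'|<1$. The subgradients of $A^{\rm in}$ at $w$ are
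$$
\lambda_b\,(v_1,\ \delta v_2-bv_1),\qquad v\in\partial A_j(\Lambda w). \tag{13}
$$
They lie in $\lambda_b[-1,1]^2$, which gives (P1). Also $\{A'\le\nu\epsilon\}\subset\Lambda^{-1}C_j$ lies in the cell, which gives (P2). Note that $A^{\rm out}$ rises everywhere along every $(a,1)$ with $|a|<1$.

*Verification of (P4).* By (13), $A^{\rm in}\le\lambda_b(|s-s'|+|t-t'|)$. Hence
$$
A^{\rm out}-A^{\rm in}\ge(1-\lambda_b)|s-s'|-(1+\lambda_b)(t'-t)^+.
$$
Let $|s|\ge32$ and $0\le t\le4$. For an upper row, $|s'|<3$, so the right side is at least $29/4-7>0$. For a lower row, it is at least $10^{-3}\cdot0.09-2\cdot10^{-5}>0$. Only $A^{\rm out}$ is active, and (P4) follows.

*Verification of (P3).* Consider a different new triple, built from an old index $i$ in a cell of row $\tilde b$. Its slope is $\tilde a=\tilde b+\delta a_i$. Let $w$ lie in its $\nu\epsilon$-sublevel set. It suffices to show that $A^{\rm in}$ rises along $(\tilde a,1)$ at $w$.

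Suppose first that $\tilde b=b$. The linear part of $\Lambda$ maps $(\tilde a,1)$ to a positive multiple of $(a_i,1)$. If the two cells coincide, then $\Lambda w\in C_i$ with $i\ne j$, and the old (P3) applies. If they differ, then $\Lambda w$ lies in the region covered by the old (P4).

Now suppose that $\tilde b\ne b$. We claim that
$$
\operatorname{sgn}(\tilde b-b)\,\big(q_b(w)-q_b(g')\big)\ge0.1. \tag{14}
$$
By symmetry, assume $b>0$. Write $w=(s,t)$ and use $q_b(w)=q_{\tilde b}(w)+(\tilde b-b)t$.

- If $b=3/4$, then $q_b(g')\ge1.1$, while $q_b(w)\le1$ on every other row.
- If $b=1/2$, then $|q_b(g')|\le1$. On rows $3/4$, $-1/2$ and $-3/4$ we have $q_b(w)\ge1.1$, $q_b(w)\le-2$ and $q_b(w)\le-1.1$, respectively.

This proves (14).

Put $(X,Y)=\Lambda w-g_j$. By (14), $X$ has the sign of $\tilde b-b$ and $|X|\ge0.1/\omega_b$. Moreover, $|Y|\le4\delta/\omega_b\le|X|/4$. For $v\in\partial A_j(\Lambda w)$, convexity and (P1) give
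$$
v_1X+v_2Y\ge A_j(\Lambda w)\ge|X|+Y.
$$
Hence $v_1X\ge|X|-2|Y|\ge|X|/2$. So $v_1$ has the sign of $\tilde b-b$, and $|v_1|\ge1/2$. Since $|\tilde b-b|\ge1/4$, the inner product of (13) with $(\tilde a,1)$ is
$$
\lambda_b\big(v_1(\tilde a-b)+\delta v_2\big)\ge\lambda_b\big(\tfrac12(\tfrac14-\delta)-\delta\big)>0.
$$
This proves (P3). ∎

### C.4. Proof of the Lower Bound in Theorem 3

We have $\nu^{-\gamma}=10^{0.003}<1.008$. Iterating Lemma 4 therefore gives a $\nu^n$-system with at least $\nu^{-n(1+\gamma)}$ members for every $n$. A system remains a system when $\epsilon$ is decreased. So for each $\epsilon\in(0,1]$ there is an $\epsilon$-system with $\gtrsim\epsilon^{-(1+\gamma)}$ members. For $d=2$, this is an $\epsilon$-exposed family.

For $d>2$, write points as $(\zeta,s,t)$ with $\zeta\in\mathbb R^{d-2}$. For each $\zeta_0$ in a grid of spacing $5\epsilon$ in $[0,1]^{d-2}$, define
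$$
A_{i,\zeta_0}(\zeta,s,t)=\max\Big\{A_i(s,t),\ \|\zeta-\zeta_0\|_\infty+\tfrac\epsilon4(t-4)\Big\},\qquad u_{i,\zeta_0}=(0,a_i,1).
$$
This function is 2-Lipschitz and nonnegative, and it vanishes at $(\zeta_0,g_i)$. On its $\epsilon$-sublevel set, $(s,t)\in C_i$ and $\|\zeta-\zeta_0\|_\infty\le2\epsilon$.

Consider another function $A_{j,\zeta_1}$ at such a point. Its second piece rises along $u_{i,\zeta_0}$. If $j\ne i$, its first piece rises as well, by (P3). If $j=i$, its second piece is at least $2\epsilon$, so its first piece is inactive.

We thus have an $\epsilon$-exposed family with $\gtrsim\epsilon^{-(d-1+\gamma)}$ members. Choose $\epsilon\asymp K^{-1/(d-1+\gamma)}$ so that it has at least $2K$ members, and apply Lemma 3. ∎

### C.5. Proof of Proposition 2

For the upper bound, use Appendix C.1 with $\mu\le1$, $\epsilon\le\mu/11$ and $\bar\ell=11\epsilon/\mu$. Suppose that $A_Q(v)\le A_Q(w_Q)+\epsilon$. By (9), $\operatorname{dist}(v,S)\le5\epsilon$, and $\Pi_Sv$ is $5.5\epsilon$-optimal for $F_Q$. The point $w_Q$ is $0.5\epsilon$-optimal for $F_Q$. Sharpness gives
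$$
\|v-w_Q\|\le5\epsilon+6\epsilon/\mu\le\bar\ell.
$$
There are therefore no long chords, and the anchors counted in (10) can be omitted. Since $\theta=\mu/22$, the count (12) is $O(\epsilon^{-(d-1)})$.

For the lower bound, write points as $(\zeta,t)$ with $\zeta\in\mathbb R^{d-1}$, and let $\epsilon\le1$. For each $\zeta_0$ in a grid of spacing $5\epsilon$ in $[0,1]^{d-1}$, set
$$
A_{\zeta_0}(\zeta,t)=\max\{\|\zeta-\zeta_0\|_\infty+t,\ -t\}\ \ge\ \max\{\tfrac12\|\zeta-\zeta_0\|_\infty,\ |t|\}.
$$
On the $\epsilon$-sublevel set of one of these functions, every other function has only its first piece active, and so rises along $e_d$. The family is thus $\epsilon$-exposed, with $\gtrsim\epsilon^{-(d-1)}$ members.

By the displayed inequality, the costs built in Lemma 3 have sharp minima, with a constant depending only on $d$. Taking $\epsilon\asymp K^{-1/(d-1)}$ completes the proof. ∎
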